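# The Cost of Exact Leave-One-Out Cross-Validation for Density Estimation and Classification Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ram and Gray prune density estimation trees (DETs) by leave-one-out cross-validation (LOO-CV), and they identify its cost as a major limitation. Refitting the tree for every held-out point takes time quadratic in the sample size $N$. We show that this cost can be avoided on IID data. For the usual greedy tree with depth limit $D$, we compute the exact LOO-CV score at all values of the pruning parameter.

In fixed dimension $d$, for every distribution with continuous marginals, the expected time is $O(ND^{d+2}\log^{2d+2}N)$. The same holds for Gini and entropy classification trees with a fixed number of classes. For DETs and densities on the unit cube whose logarithm is Lipschitz in each coordinate, with a fixed constant, the expected time is $N\cdot\mathrm{poly}(d,D,\log N)$. These bounds are near-linear when $D$, and in the second case $d$, are polylogarithmic. Neither assumes a margin between competing splits. In contrast, under the Strong Exponential Time Hypothesis, worst-case DET inputs of logarithmic dimension and depth admit no truly subquadratic algorithm.

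**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Decision trees, density estimation, cross-validation, average-case analysis

## 1. INTRODUCTION

Almost every nonparametric estimator has a parameter that must be chosen from the data. In density estimation the classical way to choose it is LOO-CV. For a kernel estimator or a fixed histogram this is cheap, because the contribution of one point can be subtracted. A decision tree chooses its partition from the data, so removing one point can change a split and everything below it. *We prove that, on random data and under the conditions below, the $N$ leave-one-out trees nevertheless have so much in common that all of them can be built in near-linear expected time.*

**Density estimation trees.** A DET [1] is grown by greedy univariate splits that reduce an estimate of the integrated squared error. It is then pruned by cost-complexity pruning [2], with the penalty chosen by LOO-CV. Ram and Gray found no efficient way to carry out this last step, and used 10-fold cross-validation on their large data sets [1, Section 4.4].

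**Instability.** Trees are a standard example of an unstable learner [3]. At every node, deleting either observation next to the threshold changes the split. A near-tie between two distant splits is more serious, since it can divide the deletions into two large groups that lead to different subtrees. If this happens at $\log_2N$ successive levels, every deletion may need its own tree. We show that an adversary can arrange this, while random samples do not do it often enough to matter.

### 1.1 Results

Table 1 summarizes the bounds. Both new upper bounds concern one deterministic algorithm, which is exact on every input and does not know the distribution. Only its running time depends on the randomness of the data.

**Table 1: Time for exact LOO-CV with depth limit $D$**

| Data | Trees | Time |
|---|---|---|
| Any, by refitting | DET, classification | $O(dDN^2\log N)$ |
| IID, continuous marginals, $d$ fixed | DET, classification with a fixed number of classes | $O(ND^{d+2}\log^{2d+2}N)$ expected (Theorem 1) |
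| IID, log-Lipschitz density on $[0,1]^d$ | DET | $N\,\mathrm{poly}(d,D,\log N)$ expected (Theorem 2) |
| Worst case, $d,D=O(\log N)$ | DET | no $O(N^{2-\gamma})$ bound, assuming SETH (Theorem 3) |

Here SETH is the Strong Exponential Time Hypothesis. To our knowledge, Theorems 1 and 2 are the first subquadratic guarantees for exact LOO-CV of greedy trees that do not assume stable splits.

### 1.2 Overview

Section 2 reviews earlier work. Section 3 describes the algorithm and proves the upper bounds. Section 4 proves the lower bound, and Section 5 discusses limitations.

## 2. FURTHER RELATED WORK

The closest work is that of Blockeel and Struyf, 2002 [4]. They grow the trees of all folds together and share computation for as long as the folds agree. Their analysis gives a small overhead when the chosen splits are stable. Our algorithm uses their sharing idea, and our main contribution is to bound the amount of disagreement. Painsky and Rosset, 2017 [5] compute leave-one-out splits efficiently within a single node, for variable selection. Our sweep at a node is of the same kind.

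Utgoff et al., 1997 [6] restructure a tree as examples are added or removed, and Brophy and Lowd, 2021 [7] retrain affected subtrees after a deletion. Bressan et al., 2023 [8] maintain approximately greedy trees under updates. Hara and Yoshida, 2023 [9] obtain stability by randomizing the learner. Joulani et al., 2015 [10] cross-validate incremental learners with logarithmic overhead. Closed forms for fixed histograms and kernel estimators are surveyed in [11].

Two of our tools have precedents. The exchange of the held-out point with a sample point is in the spirit of the sampling lemma of Gärtner and Welzl [12]. Our treatment of near-ties is related to Erdős's Littlewood–Offord argument [13] and to bounds on the boundary of an intersection of halfspaces [14, 15].

## 3. LEAVE-ONE-OUT TREES

### 3.1 Definitions

Let $S=\{X_1,\dots,X_N\}\subset\mathbb R^d$, with $N\ge3$ and $1\le D\le N$. The root is the bounding box of the sample, assumed to have positive volume.

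Consider a node with $n$ observations and volume $V$. A *candidate* is a pair $(j,\theta)$, where $\theta$ is the midpoint of two consecutive distinct values of coordinate $j$ in the node. Let $F(\theta)$ count the node's observations with $x_j\le\theta$. Let $u=u(\theta)\in[0,1]$ be the relative position of $\theta$ on the $j$th side of the node. The *score* of the candidate is
$$
\frac{|F(\theta)-nu|}{\sqrt{u(1-u)}}. \tag{1}
$$
The error of the node is $R=-n^2/(N^2V)$ [1]. A split reduces it by the squared score divided by $N^2V$.

The candidate of highest score wins, with ties going to the smallest $(j,\theta)$. A node is a leaf if it has depth $D$, fewer than $N_{\min}$ observations, or no candidate. The threshold $N_{\min}\ge2$ is arbitrary.

For $\alpha\ge0$, the pruned tree is the smallest subtree minimizing the sum of $R+\alpha$ over its leaves. The estimate $\hat f^\alpha$ equals $n/(NV)$ on each leaf and vanishes outside the root. Let $T_{-i}$ and $\hat f^\alpha_{-i}$ be the tree and estimate built from $S-i$, the sample without $X_i$, with $N-1$ in place of $N$.

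**Definition 1.** *Exact LOO-CV is the task of computing all the step functions $\alpha\mapsto\hat f^\alpha_{-i}(X_i)$, together with*
$$
\hat J(\alpha)=\int(\hat f^\alpha)^2-\frac2N\sum_{i=1}^N\hat f^\alpha_{-i}(X_i).
$$

In the upper bounds, arithmetic operations, comparisons and score evaluations have unit cost.

If deleting $X_i$ changes the bounding box, then $\hat f^\alpha_{-i}(X_i)=0$ and no tree is needed. All remaining trees have the same root. A *path* $\pi$ is a sequence of $h\ge1$ splits, each with a choice of side. It determines boxes $B_0\supset\dots\supset B_h$.

**Definition 2.** *An index $i$ realizes $\pi$ if $\pi$ is a path from the root of $T_{-i}$ and $X_i\in B_h$. The weight of $\pi$ is $\omega(\pi)=|S\cap B_{h-1}|$. We write $W$ for the total weight of the distinct realized paths.*

### 3.2 Tree Construction

**Proposition 1.** *Exact LOO-CV can be performed in time $O(dD(N+W)\log N+ND^2\log^2N)$.*

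PROOF. **Splitting.** Visit the realized paths recursively, each with its list of realizers. Start at the root with all indices whose deletion preserves the bounding box.

At the current box, sort each coordinate. Give every candidate two scores, one for a deletion on its left and one for a deletion on its right. Store suffix maxima of the former and prefix maxima of the latter. In each coordinate, deleting $X_i$ removes at most the two candidates adjacent to it and creates at most one. So the split made by $T_{-i}$ can be found in $O(d)$ further time.

Group the listed indices by their split and by the side containing $X_i$. Each group is a realized path $\pi$. Grow an ordinary tree on the opposite side, using all its sample points. This *sibling tree* is a subtree of $T_{-i}$ for every $i$ in the group. Compute its optimal penalized cost as a function of $\alpha$ by merging from the leaves upward. This function is increasing and piecewise linear, with at most $\omega(\pi)$ pieces. Then recurse on $\pi$. The work charged to $\pi$ is $O(dD\,\omega(\pi)\log N)$.

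**Pruning.** Fix $i$, and let $B_0,\dots,B_h$ lead to its leaf in $T_{-i}$. Let $K_s(\alpha)$ be the cost function of the sibling of $B_s$. The best pruning that has $B_t$ as a leaf costs
$$
\Phi_t(\alpha)=R(B_t)+\alpha+\sum_{s=1}^tK_s(\alpha).
$$
The leaf containing $X_i$ is given by the smallest minimizer $t(\alpha)$. Since $\Phi_{t'}-\Phi_t$ is increasing for $t'>t$, the function $t(\alpha)$ is nonincreasing.

Sort the breakpoints of all sibling functions once. Locate each of the at most $D$ jumps of $t(\alpha)$ by binary search in this list, at a cost of $O(D\log N)$ per evaluation. Between consecutive breakpoints every $\Phi_t$ is affine, so the jump can then be found exactly. This takes $O(D^2\log^2N)$ time per index.

**Cross-validation.** One fit on $S$ gives $\int(\hat f^\alpha)^2$ for all $\alpha$. Sorting all the jumps gives $\hat J$. □

### 3.3 Three Lemmas

It remains to bound $\mathbb EW$. For the rest of this section the observations are IID from a distribution $P$ with continuous marginals. Their values in each coordinate are then almost surely distinct.

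At a node with winning score $z$, define two *barriers* on each side:
$$
L=nu-z\sqrt{u(1-u)},\qquad U=nu+z\sqrt{u(1-u)}.
$$
The function $L$ is convex and $U$ is concave. A candidate scores strictly below $z$ exactly when $L<F<U$ at its threshold. Call $\theta$ an *upper contact* if $F(\theta)\ge U(\theta)-1$, and a *lower contact* if $F(\theta)\le L(\theta)+1$.

**Lemma 1.** *At every internal node and in every coordinate, $L-1\le F\le U+1$.*

PROOF. Let $\theta_1,\dots,\theta_{n-1}$ be the candidate thresholds, and let $\theta_0,\theta_n$ be the ends of the side. Then $L(\theta_k)\le k\le U(\theta_k)$ for all $k$. On $[\theta_k,\theta_{k+1}]$ we have $F\in\{k,k+1\}$, while $U\ge k$ by concavity and $L\le k+1$ by convexity. □

The next lemma divides the weight of a path among its realizers. A *cell rule* assigns finitely many disjoint boxes inside $B_h$, called *cells*, to each unordered sample $S'$ of size $N-1$ and each path of its tree. The rest of $B_h$ is the *rim*.

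A realized path $\pi$ is *regular* if the following holds for every realizer $i$: when $X_i$ lies in a cell assigned to $(S-i,\pi)$, every observation in that cell realizes $\pi$. Let $W_{\rm reg}$ be the total weight of the regular paths.

**Lemma 2.** *Let $A\ge1$. Suppose that, with probability at least $1-N^{-3}$ over $S'$, every path has at most $A$ cells and a rim of probability at most $A/N$. Then $\mathbb EW_{\rm reg}=O(AdDN\log N)$.*

PROOF. Share the weight of each regular path equally among its realizers. A realizer in a cell $Q$ receives at most $\omega(\pi)/|S\cap Q|$. A realizer in the rim receives at most $\omega(\pi)$. By symmetry it suffices to consider the index $N$, and $X_N$ is independent of $S'=S-N$. Hence
$$
\mathbb EW_{\rm reg}\le N\,\mathbb E\sum_{\pi}\bigl(|S'\cap B_{h-1}|+1\bigr)\Bigl[P(\mathrm{rim})+\sum_Q\frac{P(Q)}{1+|S'\cap Q|}\Bigr], \tag{2}
$$
where $\pi$ ranges over the paths of the tree of $S'$.

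We use the relative deviation inequality [16, Theorem 5.1]. For $n$ IID points with empirical measure $P_n$ and a class of VC dimension $v$, with probability at least $1-\delta$ every set $Q$ in the class satisfies
$$
P(Q)-P_n(Q)\le2\sqrt{P(Q)\,\bigl(v\log(2n+1)+\log(4/\delta)\bigr)/n}.
$$
Boxes have $v=2d$. So with probability at least $1-N^{-3}$, all boxes satisfy $NP(Q)=O(|S'\cap Q|+d\log N)$.

The bracket in (2) is therefore $O(Ad\log N/N)$, except on an event of probability at most $2N^{-3}$, where it is at most 1. The factors in front of it sum to at most $4ND$. □

The third lemma says that independent counts which all stay below their limits rarely come close to them.

**Lemma 3.** *Let $H\ge1$ and $r\ge100H$. Consider at most $e^H$ independent variables $Y_w\sim\mathrm{Bin}(r_w,1/2)$ with $r_w\ge r$, and real numbers $c_w$. Put*
$$
G=\{Y_w\le c_w\text{ for all }w\},\qquad\rho_w=\Pr(Y_w\ge c_w-3\mid Y_w\le c_w).
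$$
*If $\Pr(G)\ge e^{-H}$, then $\sum_w\rho_w\le CH^{3/2}r^{-1/2}+2e^{-H}$ for an absolute constant $C$.*

PROOF. Let $v_w=\Pr(Y_w>c_w)$. Then $\sum_wv_w\le-\log\Pr(G)\le H$.

Fix $w$ and put $k=\lfloor c_w\rfloor$. Since $\Pr(Y_w\le k)\ge e^{-H}$, Hoeffding's inequality gives $k\ge r_w/2-\sqrt{r_wH}$. If $k-3\ge r_w/2+\sqrt{r_wH}$, it also gives $\rho_w\le2e^{-2H}$.

Otherwise put $a=\lfloor\sqrt{r_w/H}\rfloor\ge10$. Every integer in $[k-a,k+a]$ is within $3\sqrt{r_wH}\le0.3r_w$ of $r_w/2$. Consecutive binomial probabilities there have ratio $\exp(O(\sqrt{H/r_w}))$, so all of them agree up to a constant factor. Thus
$$
\Pr(k-3\le Y_w\le k)\le\frac Ca\min(v_w,1-v_w),
$$
and $\rho_w\le2Cv_w/a$. Summing over $w$ proves the lemma. □

### 3.4 Asymptotic Properties: Fixed Dimension

The first theorem also covers classification trees. These have root $\mathbb R^d$ and use the decrease in Gini or entropy impurity as the score. They also stop at pure nodes, and are pruned using misclassification cost. The task is to compute each held-out prediction as a function of $\alpha$.

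**THEOREM 1.** *Fix $d$. For every distribution with continuous marginals, exact LOO-CV of the DET takes expected time*
$$
O\bigl(ND^{d+2}\log^{2d+2}N\bigr).
$$
*The same holds for classification trees with $q$ classes when the features have continuous marginals. The constant depends only on $d$ and $q$.*

PROOF. We treat DETs first. Consider the tree of a sample $S'$ of size $N-1$. At each internal node and in each coordinate, *mark* the smallest and largest observed values. Also mark both ends of every closed gap between consecutive values that contains a contact.

**Few values are marked.** We claim that, with probability at least $1-N^{-3}$, every node has $O(\log^2N)$ marks.

A node's box and winning threshold are determined by at most $4d+2$ observations, which we call *pinned*. Its barriers are then determined by its size and the left count of its winner. There are $N^{O(d)}$ ways to describe these indices and integers. Fix a description and a coordinate, and condition on the pinned observations. The others remain IID.

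Let $H=C_0\log N$ and $\mu=100H$, where $C_0$ is large in terms of $d$. Cut the side into consecutive *windows*, each holding $\mu$ unpinned observations of the box in expectation. The last window may hold fewer. By Chernoff's bound, with probability at least $1-2Ne^{-H}$, each window holds at most $2\mu$ of them and each full window holds at least $\mu/2$.

All but at most three windows $w$ have two full neighbors $w^-,w^+$. Divide these windows into three classes by position modulo 3, and fix a class. Reveal the whole sample, except that for an observation of the box in $w^-\cup w^+$, with $w$ in the class, reveal only $w$. The numbers $Y_w$ falling in $w^-$ are now independent fair binomials. We may assume that each has at least $\mu$ trials.

On $w$, the function $F$ equals $Y_w$ plus a revealed function. So the inequality $F\le U+1$ on these windows is an event $G$ as in Lemma 3, and an upper contact in $w$ forces $Y_w\ge c_w-3$. By Lemma 1, $G$ holds whenever the description is that of an actual node.

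If $\Pr(G)<e^{-H}$, we count $G$ as a failure. Otherwise $\sum_w\rho_w=O(H)$. The $Y_w$ remain independent given $G$, so only $O(H)$ windows contain upper contacts, except with probability $e^{-H}$. Lower contacts are symmetric. Each window meets $O(H)$ gaps. A union bound over descriptions, coordinates and classes proves the claim.

**Cells.** Given a path, cut $B_h$ at every value marked at $B_0,\dots,B_{h-1}$. Take the open boxes of the resulting grid as cells. The rim has probability zero. With the probability just stated, there are at most $A=O((D\log^2N)^d)$ cells.

**Every realized path is regular.** Let $i$ realize $\pi$, and let $X_{i'}$ lie in the same cell as $X_i$. Passing from $S-i$ to $S-i'$ replaces $X_{i'}$ by $X_i$. The bounding box and the number of observations in each $B_t$ do not change.

Fix $t<h$ and a coordinate. Both points lie strictly between the same consecutive marks $m<m'$ of $B_t$. Since $X_{i'}$ lies between them, every gap in $[m,m']$ has an unmarked end. Hence this interval contains no contact. In particular it does not contain the winning threshold, which is a contact in its own coordinate.

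Candidates outside $(m,m')$ are unchanged. Inside it, $F$ changes by at most one, so $L<F<U$ still holds and every candidate loses. The winner is therefore the same at every level, and $i'$ realizes $\pi$.

Lemma 2 gives $\mathbb EW=O(ND^{d+1}\log^{2d+1}N)$, and Proposition 1 gives the time bound.

**Classification.** In Proposition 1, keep prefix and suffix maxima for each possible label of the deleted point.

For the analysis, fix a label $y$ present at an internal node, and let $F$ count only that label. At a threshold $\theta$, regard the score as a function of the left count $k$ of label $y$, with all class totals and the other left counts fixed. Each child's size times its impurity is concave in $k$, and strictly so if the child contains another label. The node is impure, so the score is strictly convex in $k$.

Let $L(\theta)$ and $U(\theta)$ be the smallest and largest $k$ with score at most $z$. Then $L\le F\le U$, and $L<k<U$ implies a score below $z$. Mark the values of label $y$ as before. The bound on the number of marks used no shape property of the barriers. It therefore holds after conditioning also on all labels and on the observations of other labels, with $N^{O(d+q)}$ descriptions.

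Take a cell to be a grid box for label $y$, paired with that label. Such sets have VC dimension $O(d)$, so Lemma 2 applies. The regularity argument is unchanged. □

### 3.5 Asymptotic Properties: Growing Dimension

The exponent $d$ in Theorem 1 comes from allowing contacts in every coordinate. For smooth densities we show that most realized paths, by weight, have no contacts away from the boundary of their last box. One cell per path then suffices.

The difficulty is that the box at level $t$ was selected using the same data. We resolve it by changing the sample in a way that removes a contact while preserving the entire path.

**THEOREM 2.** *Let $P$ have a positive density $f$ on $[0,1]^d$, with $\log f$ $\kappa$-Lipschitz in each coordinate. Then exact LOO-CV of the DET takes expected time at most*
$$
C_\kappa\,N\bigl((d+D)\log(dN)\bigr)^{54},
$$
*where $C_\kappa$ depends only on $\kappa$.*

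PROOF. Constants $c,C$ depend only on $\kappa$. Put $H=\lceil C_0(d+D)\log(dN)\rceil$, with $C_0$ sufficiently large in terms of $\kappa$. The conditional density of one coordinate given the others lies in $[e^{-\kappa},e^\kappa]$ and is $C$-Lipschitz.

**Step 1: cells.** For a box $B$, let $\Lambda_j(B)$ be $N$ times the probability that all coordinates other than $j$ lie in the corresponding sides of $B$. A slab of $B$ of width $\ell$ in coordinate $j$ has expected count between $e^{-\kappa}\Lambda_j(B)\ell$ and $e^\kappa\Lambda_j(B)\ell$.

If $NP(B_h)<H^{50}$, assign no cells. Such a path is regular whenever it is realized.

Otherwise let $I_j$ be the $j$th side of $B_h$ and put $\delta_j=H^{36}/\Lambda_j(B_h)$. Obtain $I_j'$ and $I_j''$ by removing lengths $\delta_j$ and $2\delta_j$, respectively, from both ends of $I_j$. Assign the single cell $\prod_jI_j''$.

Lemma 2 applies with $A=H^{50}$. By Proposition 1, it is enough to prove
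$$
\mathbb EW\le4\,\mathbb EW_{\rm reg}+1. \tag{3}
$$

**Step 2: a fixed description.** Describe a path by the indices defining its root and, at each level, the coordinate, the two indices defining the threshold, and the side taken. There are at most $e^{H/2}$ descriptions. Almost surely each realized path has exactly one, since distinct pairs have distinct midpoints.

Fix a description and condition on its pinned observations, of which there are at most $H$. The boxes are now fixed. We may assume that they are nested and that $NP(B_h)\ge H^{50}$. Let $\mathcal R$ be the event that an *odd* index realizes the path with this description. We will move only observations of even index. The other parity is symmetric.

For $t<h$, let $F_{tj}$ be the counting function of the full sample in $B_t$ along coordinate $j$. Let $L_{tj},U_{tj}$ be the barriers given by the described split at $B_t$ after one observation of $B_h$ is deleted. They depend only on the counts $|S\cap B_s|$. Define contacts using these functions. By Lemma 1, on $\mathcal R$,
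$$
L_{tj}-1\le F_{tj}\le U_{tj}+2. \tag{4}
$$

Except with probability $e^{-H}$, both components of every $I_j'\setminus I_j''$ hold an observation of $B_h$. Suppose this occurs, $\mathcal R$ holds, and no $(t,j)$ has a contact in $I_j'$. Then the path is regular. Indeed, exchanging a deleted observation of the cell for another changes only candidates with thresholds in the intervals $I_j'$. These do not include a winner, because no split of the path passes through the interior of $B_h$. The changed candidates lose, because there are no contacts.

We will prove, for each $t<h$ and $j$,
$$
\mathbb E\bigl[\omega;\ \mathcal R,\ (t,j)\text{ has a contact in }I_j'\bigr]\le CH^{-5/2}\,\mathbb E[\omega;\mathcal R]+CNe^{-H}, \tag{5}
$$
where $\mathbb E[\omega;\mathcal A]$ means $\mathbb E[\omega\mathbf 1_{\mathcal A}]$. Since $dD\le H^2$, summing (5) gives
$$
\mathbb E[\omega;\mathcal R]\le\mathbb E[\omega;\mathcal R,\text{ regular}]+\tfrac12\mathbb E[\omega;\mathcal R]+CdDNe^{-H}.
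$$
Rearranging and summing over descriptions and both parities yields (3).

Reflecting coordinate $j$ turns lower contacts into upper contacts, and the argument below does not depend on the tie-breaking order. So we treat upper contacts only. Fix $t,j$, and write $F=F_{tj}$ and $U=U_{tj}$.

**Step 3: switches.** Cut the $j$th axis into windows of length
$$
\ell=H^{30}/\Lambda_j(B_t).
$$
Since $\Lambda_j(B_t)\ge\Lambda_j(B_h)\ge H^{50}$, we have $\ell\le H^{-20}$ and $H^5\ell\le\delta_j/H$. At most $N$ windows meet $I_j'$. Divide them into three classes modulo 3, fix a class, and call its windows *chosen*. It suffices to bound contacts in chosen windows.

Define the *shells* $Z_s=B_s\setminus B_{s+1}$ for $s<h$, and $Z_h=B_h$. A shell cut off in coordinate $j$ does not meet the interior of $I_j$ in that coordinate, and we set $\lambda_s=0$. Every other shell spans $I_j$, and we set $\lambda_s=\Lambda_j(Z_s)$. Then $\sum_{s\ge t}\lambda_s\ell=H^{30}$.

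Call a shell *heavy* if $\lambda_s\ell\ge H^9$, and *light* otherwise. Let $b$ be the smallest heavy index at least $t$, which exists by the last identity. Let $a$ be the largest heavy index below $t$, or $-1$ if there is none. For $a<s\le b$, the boxes $B_s$ and $B_t$ differ only by light shells.

The lower bound on the conditional density lets us generate each unpinned observation so that it is *free* with probability $e^{-\kappa}$. A free observation has a uniform $j$th coordinate, independent of its other coordinates.

For a chosen window $w$, list the free unpinned observations of even index in $Z_b$ whose $j$th coordinate lies in $w^-\cup w^+$.

- If $a\ge0$, make the same list for $Z_a$ and match the two lists in order of index. A matched pair with one member in each neighbor of $w$ is a *switch*. Flipping it exchanges the two $j$th coordinates.
- If $a=-1$, every listed observation is a switch. Flipping it translates its $j$th coordinate by $\pm2\ell$ into the other neighbor.

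Keep the first $r=H^8$ switches of each chosen window. A switch is *on* when its member from $Z_b$ lies in $w^-$.

Flips commute and preserve the distribution, the lists, and every observation's shell. Work on the flip-invariant event that every chosen window has $r$ switches, and condition on the orbit of the sample under flips. The switches are then independent fair bits. The weight $\omega$ and all barriers are constant on the orbit.

Let $Y_w$ count the switches of $w$ that are on. On $w$, the function $F$ equals $Y_w$ plus a function fixed by the orbit. Define $c_w$ so that $F\le U+2$ on $w$ means $Y_w\le c_w$. Then
$$
\mathcal R\subseteq G=\{Y_w\le c_w\text{ for all chosen }w\},
$$
and an upper contact in $w$ implies $Y_w\ge c_w-3$.

**Step 4: typical samples.** Put $\Delta=H^{16}$ and
$$
\nabla_\eta F(\theta)=F(\theta+\eta)-2F(\theta)+F(\theta-\eta).
$$
Call the sample *typical* if the following hold.

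1. Each subinterval of $I_j$ of length $2H^5\ell$ holds at most $\Delta$ observations from light shells.
2. $|\nabla_\eta F(\theta)|\le\Delta$ whenever $0\le\eta\le3\ell$ and $\theta\pm\eta\in I_j$.
3. Each subinterval of $I_j$ of length $2H^5\ell$ contains points $\theta\pm\eta$ with $|\nabla_\eta F(\theta)|>100\Delta$.
4. Each window inside $I_j$ holds at least two observations of $Z_b$, and each chosen window has $r$ switches.

Before conditioning on the orbit, the sample is typical with probability at least $1-e^{-H}$, as we now check. Pinned observations change any count by at most $H$.

In property 1, the expected count is at most $CH^{15}$. In property 4, the relevant expected counts are at least $cH^9$, and each matched pair is a switch independently with probability $1/2$. Chernoff's bound handles both.

In property 2, the Lipschitz condition bounds the mean of the unpinned contribution by $C\Lambda_j(B_t)\ell^2\le CH^{10}$ in absolute value. Its variance is at most $CH^{30}$. Bernstein's inequality gives failure probability $e^{-cH^2}$ at tolerance $\Delta/2$. To make properties 1 and 2 uniform, round endpoints to a grid of spacing $1/N$. Each grid interval holds at most $H^3$ observations, except with probability $e^{-cH^2}$.

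For property 3, cut $I_j$ into disjoint consecutive pairs of intervals, each interval of length $H^3\ell$. Condition on the number of observations of $B_t$ in each pair. Each number is at least $cH^{33}$, except with probability $e^{-cH^2}$. The left counts are independent binomials, shifted by pinned observations, with success probabilities bounded away from 0 and 1. Each second difference therefore has absolute value at most $100\Delta$ with probability at most $C\Delta H^{-33/2}\le1/2$. Every interval in property 3 contains at least $H^2-1$ consecutive pairs.

The total failure probability is at most $N^Ce^{-cH^2}\le e^{-H}$.

**Step 5: room above the lower barriers.** Suppose the sample is typical, $\mathcal R$ holds, and $\theta_0$ is an upper contact in a chosen window $w$. We claim that
$$
F_{sj}(\theta)>L_{sj}(\theta)+\Delta\quad\text{if }a<s\le b,\ \ s<h,\ \ |\theta-\theta_0|\le3\ell. \tag{6}
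$$

Suppose this fails at $\theta_1$. Let $I^*=[\theta_0-H^5\ell,\ \theta_0+H^5\ell]\subset I_j$, and define the convex function
$$
\tilde L=L_{sj}-(F_{sj}-F)(\theta_1).
$$
Then $\tilde L(\theta_1)\ge F(\theta_1)-\Delta$. By property 1, $F_{sj}-F$ varies by at most $\Delta$ on $I^*$. So (4) gives $\tilde L\le F+2\Delta$ there. Convexity and property 2 now give
$$
\tilde L(\theta_0)\ge2\tilde L(\theta_1)-\tilde L(2\theta_1-\theta_0)\ge F(\theta_0)-5\Delta.
$$

The concave function $\Gamma=U-\tilde L$ thus satisfies $\Gamma(\theta_0)\le6\Delta$, and $\Gamma\ge-3\Delta$ on $I^*$. For $\theta\in I^*$,
$$
\Gamma(\theta)\le2\Gamma(\theta_0)-\Gamma(2\theta_0-\theta)\le15\Delta.
$$
Since $\tilde L-2\Delta\le F\le U+2$, the function $F$ is within $17\Delta$ of both the concave $U$ and the convex $\tilde L$ on $I^*$. All its second differences there have absolute value at most $68\Delta$. This contradicts property 3 and proves (6).

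**Step 6: turning switches off preserves the path.** Under the hypotheses of Step 5, turn off any set of switches of $w$. Let $i$ be an odd realizer. We show that it remains one.

The observation $X_i$, the bounding box, the node sizes, and all coordinates other than $j$ are unchanged. At a level $s\le a$, the set of $j$th coordinates is unchanged, because both members of each switch belong to $B_s$. At a level $s>b$, nothing moves.

At any other level $s<h$, at most $r$ values move from $w^-$ to $w^+$. Index the candidates of $S-i$ in coordinate $j$ by their left count $k$. Each threshold stays fixed or moves right. By property 4, the windows just beyond $w^-$ and $w^+$ hold unmoved observations of $B_s$ other than $X_i$. Every threshold that moves therefore lies within $3\ell$ of $\theta_0$, both before and after the move. In particular, the winner does not move.

Consider a moved candidate with new threshold $\theta$. The concave barrier $U_{sj}$ is at least $k$ at the old threshold and exceeds $k$ at the right end of the side. Hence $U_{sj}(\theta)>k$. In terms of the counting function before the move, (6) gives
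$$
k\ge F_{sj}(\theta)-r-1>L_{sj}(\theta).
$$
The candidate loses strictly, so $\mathcal R$ still holds.

**Step 7: conclusion.** Fix an orbit. Let $\mathcal E_w$ be the event that the sample is typical, $\mathcal R$ holds, and $w$ contains an upper contact.

Fix the switches of the other windows. Let $\mathcal D\subseteq\{0,1\}^r$ consist of all states obtained from $\mathcal E_w$ by turning switches off. Step 6 shows that $\mathcal D\subseteq\mathcal R\subseteq\{Y_w\le c_w\}$.

The set $\mathcal D$ is closed downward. Counting edges between adjacent levels of the cube shows that the fraction of the level $\{Y_w=y\}$ lying in $\mathcal D$ is nonincreasing in $y$. Consequently
$$
\Pr(\mathcal E_w)\le\Pr(\mathcal D,\ Y_w\ge c_w-3)\le\rho_w\Pr(\mathcal D)\le\rho_w\Pr(\mathcal R).
$$
The number $\rho_w$ depends only on the orbit, so we may average over the other switches.

If $\Pr(G)<e^{-H}$ on the orbit, then $\bigcup_w\mathcal E_w$ has probability below $e^{-H}$. Otherwise Lemma 3, with $r=H^8$, bounds its probability by $CH^{-5/2}\Pr(\mathcal R)$. Multiply by $\omega\le N$, average over orbits, and add the atypical samples. Summing over the three classes proves (5). □

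*Remark.* Both theorems also apply to trees grown without a depth limit, provided that for sample sizes $N-1$ and $N$ the depth exceeds $D$ with probability at most $N^{-4}$. Some tree is then deeper than $D$ with probability $O(N^{-3})$, and Proposition 1 always bounds the time by $O(dN^4\log N)$.

## 4. SPEED IN THE WORST CASE

The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^m$ contain an orthogonal pair, one from each list. SETH implies that for every $\gamma>0$ there is a constant $c$ such that the problem has no $O(n^{2-\gamma})$-time algorithm for $m=c\log n$ [17].

**THEOREM 3.** *Assume SETH. For every $\gamma>0$ there is a constant $c$ such that no $O(N^{2-\gamma})$-time word-RAM algorithm computes the DET score $\hat J(0)$ to within $N^{-3}$ on all inputs with $d,D\le c\log N$. This holds with $N_{\min}=2$ and coordinates of $O(\log N)$ bits, with repeated values allowed.*

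PROOF. By padding, take $n=2^p$ and lists $a_1,\dots,a_{n-1}$ and $b_1,\dots,b_n$. We may assume that no $b$-vector is zero and that each position is 1 in some $b$-vector. Add a dummy vector $a_0=0$.

Represent every vector by two identical observations, so that $N=4n$. Put $\varepsilon=N^{-8}$ and $\eta=N^{-4}$. There are two kinds of coordinates.

- For each bit position $s\le p$ and each $\beta\in\{0,1\}$, give $a_i$ the value 0 if bit $s$ of $i$ equals $\beta$, and $2\varepsilon$ otherwise. Give every $b$-vector the value 1. List the coordinates with $\beta=1$ first.
- For each vector position $k\le m$, give $b$ the value 0 if its $k$th entry is 1. Give $a_i$ the value $2\eta$ if its $k$th entry is 1. All other values are 1.

Thus $d=2p+m$. Each coordinate has at most three values, so the limit $D=2d$ never prevents a split. After any deletion the bounding box is $[0,1]^d$.

Until the first split near $1/2$, candidates on the paths followed below have three levels of priority. A threshold $\varepsilon$ scores at least $N^4/2$, and its score increases with its left count. A threshold $\eta$ scores between $N^2/2$ and $2N^3$. Every other threshold is near $1/2$ and scores at most $3N$.

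**Deleting a copy of $a_i$.** Initially the $a$-indices form a full binary cube. For each unresolved bit, the half not containing $i$ has one more observation than the other half. The winning split therefore cuts off such a half at $\varepsilon$. The resolved bit offers no further threshold at $\varepsilon$. After $p$ splits, the node of the deleted point holds only its twin and all the $b$-vectors.

A threshold $\eta$ now exists exactly at positions where $a_i$ and some remaining $b$-vector both have a 1. These splits remove exactly the vectors that are not orthogonal to $a_i$. The resulting node has volume at least $1-d\eta$.

If no $b$-vector remains, the node is a leaf, and $N-1$ times the held-out value lies in $[1,1+2d\eta]$. Otherwise a split near $1/2$ follows. The final leaf contains the twin and has volume at most $2/3$, so $N-1$ times the held-out value is at least $3/2$. Pruning at $\alpha=0$ does not alter the density.

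**Deleting a copy of a $b$-vector.** The candidates at $\varepsilon$ tie. The tie rule removes all $a$-vectors except $a_0$. So the held-out values of the $b$-vectors, like those of $a_0$, do not depend on $a_1,\dots,a_{n-1}$.

**The reduction.** Compare the instance with the one in which $a_1,\dots,a_{n-1}$ are all-ones vectors, none of which has an orthogonal partner. The values of $(N-1)\sum_i\hat f^0_{-i}(X_i)$ differ by $o(1)$ if the original lists have no orthogonal pair. They differ by at least $1-o(1)$ otherwise.

One ordinary fit, in time $N\,\mathrm{polylog}\,N$, gives $\int(\hat f^0)^2$ to within $N^{-3}$. Together with an $N^{-3}$-approximation of $\hat J(0)$, this determines each of the two values to within $O(1/N)$. That decides the Orthogonal Vectors instance. □

## 5. DISCUSSION AND CONCLUSIONS

For trees of polylogarithmic depth, the quadratic cost that Ram and Gray encountered is avoidable on IID data, under the conditions of Theorem 1 or Theorem 2. Deletions do change the tree. However, the observations along a path fall into few classes whose members can be exchanged without changing it, and this limits the total work. Theorem 3 shows that, under SETH, some assumption on the data is necessary once the dimension is logarithmic.

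The results are asymptotic. The exponent 54 in Theorem 2 has not been optimized, and we make no claim about running times at practical sample sizes. We also do not bound the depth of a tree grown without a limit.

Three extensions remain open: regression trees with continuous responses, features with atoms, and a bound polynomial in $d$ for every distribution. It also remains to be shown whether the penalty selected by LOO-CV is statistically optimal for a DET.
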